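# Multiscale Assortment Design: Predicting Irrational Choice from Polylogarithmically Many Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision forest model describes customers, rational or not, by a probability distribution over decision trees. Shallow forests are known to fit historical data. We ask how many assortments a firm must observe before it can predict demand at an arbitrary new one. Suppose that there are $N$ products and that each customer checks at most $k$ of them, with no limit on the number of customer types. For fixed $k$, we show that the answer is $(\log N)^{\Theta(k)}$. The upper bound uses a random design drawn without knowledge of the model or the target assortment, and the lower bound holds even for adaptive experiments. Up to logarithmic factors, deterministic designs need $N^{k-1}$ assortments and uniformly random designs need $N^{(k-1)/2}$. We also show that, at every fixed depth, a nearly linear number of assortments suffices to predict all $2^N$ assortments and to find a near-optimal one, and that a linear number is necessary. The guarantees extend from exact sales shares to polynomially many transactions.

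## 1. Introduction

A firm that chooses an assortment must predict demand for assortments it has never offered. Its evidence comes from those it has offered, and their number is small, because each one occupies a store or a selling period. The task is harder when customers are irrational, since adding a decoy can raise the sales of another product.

Chen and Mišić (2022) introduced the *decision forest* model for such customers. Each customer type follows a tree that checks whether particular products are available and then makes a purchase decision. They proved that forests represent every choice model, and that depth $O(\log M)$ typically suffices to fit $M$ random assortments. They also observed that unrestricted forests say nothing about assortments outside the data, and they proposed limiting the depth as a remedy. Their theorems concern fit, and their evidence on prediction is empirical.

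This leaves open the question that motivates the model. If customers do follow shallow trees, how many assortments must the firm observe to predict a new assortment, or to choose a good one? Small average error on random assortments does not settle this, because a good assortment is far from random. Counting parameters is also discouraging: when each customer checks $k$ of $N$ products, identifying the model takes order $N^{k-1}$ assortments.

We show that prediction needs exponentially fewer. Our contributions are as follows.

1. **Prediction guarantee.** A single random list of $(\log N)^{O(k)}$ assortments predicts all choice probabilities at any given target, with high probability. The list is drawn before the target is known, and its length does not depend on the number of customer types.

2. **From data to decisions.** A list of $N(\log N)^{O(k)}$ assortments predicts all assortments simultaneously. It yields a $(1-\varepsilon)$-optimal assortment even if the firm records only total revenue.

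3. **Matching lower bounds.** Every method, adaptive or not, needs $(\log N)^{\Omega(k)}$ assortments for prediction and $\Omega(N)$ for optimization.

4. **The cost of standard designs.** Deterministic and uniformly random designs need polynomially many assortments, and we determine both exponents.

Table 1 collects these results.

**Table 1.** Assortments needed at fixed accuracy and fixed $k\ge4$. The notation $\tilde\Theta$ hides powers of $\log N$.

| Task | Design | Assortments |
|---|---|---|
| Predict a target | Deterministic | $\Theta(N^{k-1})$ |
| Predict a target | Uniformly random | $\tilde\Theta(N^{(k-1)/2})$ |
| Predict a target | Best randomized | $(\log N)^{\Theta(k)}$ |
| Find a near-optimal assortment | Best randomized | $\tilde\Theta(N)$ |

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the guarantees, Section 5 gives the method, and Section 6 concludes. The proofs are in the electronic companion that follows the references.

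## 2. Literature Review

### 2.1. Nonparametric Choice Modeling

Farias et al. (2013) predict revenue by taking the worst case over all distributions on rankings that fit the data. Chen and Mišić (2022) and, independently, Chen et al. (2019) replace rankings by trees. Akchen and Mišić (2021) study assortment optimization for a known forest, giving hardness results and integer optimization formulations. We study the information needed when the forest is unknown.

### 2.2. Assortment Experiments

Yu et al. (2026) construct $O(\log N)$ assortments that identify the nests of a nested logit model. They also describe a deployment in which managers had to review every experimental assortment, which illustrates why the number of assortments is a cost separate from the number of customers. Ahmadnejadsaein et al. (2026) study how much limited experimentation improves an assortment decision. We know of no earlier polylogarithmic design for forests with a guarantee at arbitrary targets.

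### 2.3. Other Areas

Decision trees and low-degree polynomials can be learned with small *average* error under the uniform distribution (Kushilevitz and Mansour 1993, Eskenazis and Ivanisvili 2022). Van Doornmalen et al. (2026) determine how many *noisy* evaluations are needed to learn a low-degree polynomial uniformly. In our setting, that corresponds to counting customers.

Two results are closest to ours. Plevrakis et al. (2024) find a near-maximum cut of a graph from $\tilde O(N)$ adaptive cut queries. Our optimization result is nonadaptive, and its proof applies to every nonnegatively weighted Boolean constraint satisfaction problem of fixed arity. Li et al. (2021) estimate the $\ell_1$ norm of a $k$-mode tensor from a product sketch of size $2^{O(k^2)}(\varepsilon^{-1}k\log N)^{O(k)}$. We estimate a polynomial at a point revealed later, using only its values at Boolean points, and our exponent of $\varepsilon$ does not depend on $k$.

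Our method builds on several known ideas:

- geometric subsampling (Indyk and Woodruff 2005) and its telescoping form (Braverman and Ostrovsky 2013);
- multi-index Monte Carlo (Haji-Ali et al. 2016);
- color coding (Alon et al. 1995);
- learning from several biased distributions (Arpe and Mossel 2010).

Dell et al. (2022, 2024) use a separate sampling rate for each color to count hyperedges with a yes/no oracle, and prove lower bounds for such oracles. Our lower bound uses a net argument of the kind found in $\ell_1$ subspace embeddings (Sohler and Woodruff 2011).

## 3. Model

### 3.1. Decision Forests

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, and let $0$ denote the no-purchase option. A choice model assigns to each assortment $S\subseteq\mathcal N$ a distribution $\mathbf P(\cdot\mid S)$ on $S\cup\{0\}$.

A purchase decision tree checks one product at each split. It moves left if the product is offered and right otherwise, and no product is checked twice on a path. Each leaf selects either $0$ or a product found to be present on its path. A decision forest is a probability distribution over such trees.

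We write $\mathcal F_k$ for the choice models given by forests whose trees check at most $k$ products on every path. These are the forests of depth at most $k+1$ in the convention of Chen and Mišić (2022).

Given revenues $r_i\ge0$, let $\mathrm{Rev}(S)=\sum_{i\in S}r_i\mathbf P(i\mid S)$ and $\mathrm{Rev}^*=\max_S\mathrm{Rev}(S)$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

### 3.2. The Prediction Problem

A *procedure* offers a list of $M$ assortments, called its *design*, and observes the vector of choice probabilities at each. This is the data model of Chen and Mišić (2022, Section 4), and Theorem 3 relaxes it. The design may be random. It is *static* if it is drawn before any observation and *adaptive* otherwise.

After the data are collected, the procedure is told a target $S$ and returns $\hat{\mathbf P}(\cdot\mid S)$. It is *$(\varepsilon,\delta)$-accurate* if
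$$\Pr\big[\,\|\hat{\mathbf P}(\cdot\mid S)-\mathbf P(\cdot\mid S)\|_1>\varepsilon\,\big]\le\delta\qquad\text{for every }\mathbf P\in\mathcal F_k\text{ and every }S\subseteq\mathcal N .$$
The probability is over the procedure's own randomness. By *accurate* we mean $(0.1,0.1)$-accurate.

### 3.3. Shallow Forests Have Bounded Total Interaction

A set function $f$ is a *polynomial of degree at most $k$* if
$$f(S)=\sum_{U\subseteq S,\ |U|\le k}a_U .$$
The coefficient $a_U$ is the interaction effect of the products in $U$. We write $\|f\|=\sum_U|a_U|$.

**Lemma 1.** *Let $\mathbf P\in\mathcal F_k$. Each function $\mathbf P(o\mid\cdot)$ has degree at most $k$, and*
$$\sum_{o=0}^N\|\mathbf P(o\mid\cdot)\|\le3^k,\qquad \|\mathrm{Rev}\|\le4^k\,\mathrm{Rev}^*.$$
*If the forest has $K$ trees, at most $3^kK$ sets $U$ have a nonzero coefficient in any of these functions.*

A forest may have order $N^k$ interactions, but their total size is bounded independently of $N$. Small interactions cannot be discarded, because all of them may point the same way at the target. Our method estimates their sum without estimating each one.

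## 4. Data Complexity Guarantees

### 4.1. Polylogarithmically Many Assortments Are Sufficient

**Theorem 1.** *For all $k\ge1$ and $\varepsilon,\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-accurate procedure with a static design of*
$$M\le\varepsilon^{-4}\big(C\log(N/\varepsilon)\big)^{3k+4}\log(1/\delta)$$
*assortments.*

The guarantee holds for every target, so it transfers to every distribution of future assortments. The firm need not know that distribution. Predictions are computed by solving convex programs with at most $(N+1)^k$ variables.

Because the dependence on $\delta$ is logarithmic, we can also cover all assortments at once.

**Theorem 2.** *For all $k\ge1$ and $\varepsilon\in(0,1/2]$, each of the following can be achieved with probability at least $1-2^{-N}$ by a static design of at most $N\varepsilon^{-4}(C\log(N/\varepsilon))^{3k+4}$ assortments.*

*(a) Find a forest $\hat{\mathbf P}\in\mathcal F_k$ with $\|\hat{\mathbf P}(\cdot\mid S)-\mathbf P(\cdot\mid S)\|_1\le\varepsilon$ for all $S$.*

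*(b) Observing only the expected revenue of each listed assortment, find $\hat S$ with $\mathrm{Rev}(\hat S)\ge(1-\varepsilon)\mathrm{Rev}^*$.*

Depth therefore affects only the logarithmic factor. Theorem 2 bounds the amount of data, and its final selection steps may take exponential time. Assortment optimization is hard even for a known forest (Akchen and Mišić 2021).

We next replace exact shares by sales records.

**Theorem 3.** *Theorems 1 and 2(a) remain valid when the firm observes only the choices of $n$ independent customers at each entry of the list, provided that $n\ge(2^kNK/\varepsilon)^C$. Here $K$ is a known bound on the number of customer types. Without such a bound, one may take $K=(N+1)^k$.*

### 4.2. Limits on Any Procedure

The exponent in Theorem 1 must grow linearly with the depth. In this subsection and the next, $k$ is fixed and $N\to\infty$.

**Theorem 4.** *Let $k\ge4$. Every accurate procedure, including every adaptive one, uses*
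$$M\ge(\log N)^{(k-3)/2-o(1)}$$
*assortments.*

The factor $N$ in Theorem 2 is also necessary, as is a polynomial number of customers in Theorem 3.

**Proposition 1.** *Let $k\ge2$, and allow adaptive procedures.*

*(a) Finding an assortment with revenue at least $\frac23\mathrm{Rev}^*$, with probability at least $1/2$ for every model in $\mathcal F_k$, requires $\Omega(N)$ assortments.*

*(b) An accurate procedure that observes individual transactions requires $\Omega(N^{k-1})$ customers in total.*

### 4.3. Standard Designs Need Polynomially Many Assortments

**Theorem 5.** *Let $k\ge2$.*

*(a) With a deterministic design, $\Theta(N^{k-1})$ assortments are necessary and sufficient for accuracy. Moreover, for any list of $o(N^{k-1})$ assortments, two models in $\mathcal F_k$ agree on the list but give some product shares that differ by $1-o(1)$ at another assortment.*

*(b) With independent uniformly random assortments, $\Omega(N^{(k-1)/2}/\sqrt{\log N})$ are necessary for accuracy, and $O(N^{(k-1)/2}\log^2N)$ are sufficient.*

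Part (b) concerns the sampling model under which Chen and Mišić (2022) prove their logarithmic depth bound.

Part (a) applies to every realization of the design in Theorem 1. Thus a shallow forest that fits the data exactly can still predict badly, and worst-case bounds over all such forests can be nearly vacuous. This is consistent with Theorem 1 because the misleading forests depend on the realized list. A customer population fixed before the list is drawn is unlikely to be one of them.

## 5. Design and Estimation Method

We describe the method for one polynomial $f$ with known $f(\emptyset)$. It is applied to each $\mathbf P(o\mid\cdot)$ using the same assortments.

### 5.1. Recovering Large Interactions

The first ingredient recovers the coefficients that are large relative to their total.

**Lemma 2.** *For $\eta\in(0,1)$ there is a list $\mathcal T$ of at most $C^k\eta^{-2}\log^4N$ subsets of $\mathcal N$, together with a decoder, that has the following property. Let $g$ be any polynomial of degree at most $k$, with coefficient vector $a$. Given $\zeta\ge0$ and the values of $g$ on $\mathcal T$, each with error at most $\zeta$, the decoder returns $v$ with*
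$$\|v-a\|_2\le\eta\|a\|_1+C^k\zeta .$$

This alone does not give a prediction. An $\ell_2$ error can grow by a factor of $N^{k/2}$ when the coefficients are summed.

### 5.2. Sampling at Many Scales

Give each product an independent *level* $\ell(i)\in\{0,1,\dots\}$ with $\Pr[\ell(i)\ge t]=2^{-t}$. Keeping only products of level at least $t$ thins the catalog at rate $2^{-t}$. We combine the thinning rates through the identity
$$2^\ell-\sum_{t=0}^{\ell-1}2^t=1.\tag{1}$$
A product of level $\ell$ receives the sign $-1$ at each rate $t<\ell$ and the sign $+1$ at $t=\ell$. Given the set of products that survive at one rate, these signs are independent and uniform. By (1) the true coefficients add up exactly, while the decoder's errors are multiplied by random signs and add up only to their $\ell_2$ norm.

An interaction among $j$ products needs a separate rate for each of them. We arrange this by coloring the products.

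**Algorithm 1 (one run).** The inputs are $\gamma\in(0,1/2]$ and a bound $s\ge1$ on the number of sets with nonzero coefficients. Put
$$R=\lceil(20e^k/\gamma)^2\rceil,\quad L=\lceil2\log_2(20\cdot2^kkRs)\rceil,\quad\Lambda=\binom{L+k}{k},\quad\eta=\frac{\gamma}{20ke^k\Lambda},$$
and take $\mathcal T$ from Lemma 2. For each $j=1,\dots,k$ and $r=1,\dots,R$, perform the following round independently.

1. Give every product a level $\ell(i)$ and a uniform color $c(i)\in[j]=\{1,\dots,j\}$, all independently. Call $U$ *colorful* if it has exactly one product of each color.

2. A *profile* is a vector $\rho\in\mathbb Z_{\ge0}^j$ with $|\rho|=\rho_1+\dots+\rho_j\le L$. For each profile let $Z_\rho=\{i:\ell(i)\ge\rho_{c(i)}\}$. For each $T\in\mathcal T$ and $I\subseteq[j]$, offer
$$S_{\rho,T,I}=\{i\in T\cap Z_\rho:\ c(i)\in I\}.$$

3. Apply the decoder to the values
$$g_\rho(T)=\sum_{I\subseteq[j]}(-1)^{j-|I|}f(S_{\rho,T,I}),$$
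and call its output $v^\rho$.

4. For $i\in Z_\rho$, set $\xi_i^\rho=+1$ if $\ell(i)=\rho_{c(i)}$ and $\xi_i^\rho=-1$ otherwise. Put $\xi_U^\rho=\prod_{i\in U}\xi_i^\rho$. At a target $S$, compute
$$Y_{j,r}(S)=\frac{j^j}{j!}\sum_{|\rho|\le L}2^{|\rho|}\sum_{\substack{U\subseteq S\cap Z_\rho\\U\text{ colorful}}}\xi_U^\rho\,v_U^\rho .\tag{2}$$

The prediction is
$$\hat f(S)=f(\emptyset)+\sum_{j=1}^k\frac1R\sum_{r=1}^RY_{j,r}(S).$$

Only step 4 uses the target, and no offered assortment depends on an observation.

**Proposition 2.** *Let $(f_o)_{o\in O}$ be finitely many polynomials of degree at most $k$, whose coefficients are jointly supported on at most $s$ sets. Suppose each observed value has error at most $\zeta$. Suppose also that, given the colors and levels, the error vectors at different list entries are independent, with laws that depend only on the assortment offered. Then Algorithm 1 uses at most $C^k\Lambda^3\gamma^{-4}\log^4N$ assortments. For every $S$, with probability at least $0.85$,*
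$$\sum_o|\hat f_o(S)-f_o(S)|\le\gamma\sum_o\|f_o\|+C^k|O|\,\Lambda\,2^L\zeta .$$

### 5.3. Combining Runs

We make $O(\log(1/\delta))$ independent runs. At a given target, consider the smallest $\ell_1$ ball around each run's prediction that contains more than half of the predictions. We return the prediction whose ball is smallest. This is a standard generalization of the median (see Hsu and Sabato 2016).

## 6. Conclusions

Limiting the depth of a decision forest permits prediction at arbitrary assortments from far less data than identification requires. At fixed depth, the number of assortments is polylogarithmic for one target and nearly linear for optimization. These rates depend on how the assortments are randomized.

The results are asymptotic, and the constants in our design are too large for small catalogs. They assume that the true model is shallow, so they do not cover long preference rankings. The exact exponent of $\log N$ remains open between $(k-3)/2$ and $3k+4$, as does the best trade-off between assortments and customers.

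## References

Ahmadnejadsaein M, Bennouna A, El Housni O (2026) The value of experiments in assortment optimization. arXiv:2610.40557.

Akchen Y-C, Mišić VV (2021) Assortment optimization under the decision forest model. arXiv:2103.14067.

Alon N, Yuster R, Zwick U (1995) Color-coding. *J. ACM* 42(4).

Arpe J, Mossel E (2010) Application of a generalization of Russo's formula to learning from multiple random oracles. *Combin. Probab. Comput.* 19(2).

Braverman V, Ostrovsky R (2013) Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. *APPROX*.

Chen N, Gallego G, Tang Z (2019) The use of binary choice forests to model and estimate discrete choices. arXiv:1908.01109.

Chen Y-C, Mišić VV (2022) Decision forest: A nonparametric approach to modeling irrational choice. *Management Sci.* 68(10). arXiv:1904.11532.

Dell H, Lapinskas J, Meeks K (2022) Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM J. Comput.* 51(4).

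Dell H, Lapinskas J, Meeks K (2024) Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. *ICALP*.

Eskenazis A, Ivanisvili P (2022) Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59(2).

Foucart S, Rauhut H (2013) *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Haji-Ali A-L, Nobile F, Tempone R (2016) Multi-index Monte Carlo: When sparsity meets sampling. *Numer. Math.* 132(4).

Hsu D, Sabato S (2016) Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

Huang B, Huang K, Kakade SM, Lee JD, Lei Q, Wang R, Yang J (2021) Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.

Indyk P, Woodruff DP (2005) Optimal approximations of the frequency moments of data streams. *STOC*.

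Kushilevitz E, Mansour Y (1993) Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22(6).

Li Y, Woodruff DP, Yasuda T (2021) Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. arXiv:2104.12946.

O'Donnell R (2014) *Analysis of Boolean Functions*. Cambridge University Press.

Plevrakis O, Ragavan S, Weinberg SM (2024) On the cut-query complexity of approximating max-cut. arXiv:2211.04506.

Sohler C, Woodruff DP (2011) Subspace embeddings for the $L_1$-norm with applications. *STOC*.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4).

van Doornmalen J, Molina M, Verdugo V, Verschae J (2026) Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

Yu X, Ma W, Zhao M (2026) Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.

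---

# Electronic Companion

## EC.1. Proofs of the Upper Bounds

### EC.1.1. Proof of Lemma 1

Let $x_i=\mathbb I\{i\in S\}$. Consider a leaf whose path finds the products in $A$ present and those in $A'$ absent. Its indicator is $\prod_{i\in A}x_i\prod_{i\in A'}(1-x_i)$. This expands into $2^{|A'|}$ monomials of degree at most $k$, with coefficients $\pm1$.

The sum of $2^{|A'|}$ over the leaves of a tree equals the corresponding sum for its left subtree plus twice that for its right subtree. By induction it is at most $3^k$. Averaging over the trees proves the first inequality, and summing over them bounds the number of sets.

A uniformly random assortment reaches any given leaf with probability at least $2^{-k}$. Hence $2^{|A'|}$ is at most $4^k$ times that probability. Multiply by the revenue of the leaf and the weight of its tree, and sum. This gives $\|\mathrm{Rev}\|\le4^k\,\mathbb E_S\mathrm{Rev}(S)\le4^k\,\mathrm{Rev}^*$. ∎

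### EC.1.2. Proof of Lemma 2

We use the following theorem on bounded orthonormal systems (Foucart and Rauhut 2013, Chapter 12).

**Recovery theorem.** *Let $\psi_1,\dots,\psi_{D_0}$ be orthonormal under a probability measure and bounded in absolute value by $K_0$. Let $1\le q\le D_0$, and draw at least $CK_0^2q\ln^4D_0$ independent points from the measure. With probability at least $1-D_0^{-\ln^3D_0}$, the following holds for all $b\in\mathbb R^{D_0}$. From the values of $\sum_ib_i\psi_i$ at these points, each with error at most $\zeta$, quadratically constrained $\ell_1$ minimization returns $\hat b$ with*
$$\|\hat b-b\|_2\le C\big(\mathrm{tail}_q(b)/\sqrt q+\zeta\big).$$
*Here $\mathrm{tail}_q(b)$ is the $\ell_1$ norm of $b$ after its $q$ largest entries in absolute value are removed.*

Include each product independently with probability $\theta\in[1/4,3/4]$, and put $\sigma=\sqrt{\theta(1-\theta)}\in[2/5,1/2]$. The functions
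$$\psi_U=\prod_{i\in U}\frac{x_i-\theta}{\sigma},\qquad|U|\le k,$$
are orthonormal and bounded by $3^{k/2}$. There are $D_0\le(N+1)^k$ of them. Substituting $x_i=\theta+\sigma\psi_{\{i\}}$ shows that the coefficients of $g$ in this basis satisfy
$$b_U(\theta)=\sigma^{|U|}\sum_{V\supseteq U}a_V\,\theta^{|V|-|U|},\qquad\|b(\theta)\|_1\le(5/4)^k\|a\|_1 .$$
Thus $\sigma^{-|U|}b_U(\theta)$ is a polynomial in $\theta$ of degree at most $k$ whose value at $0$ is $a_U$.

Take the nodes $\theta_t=1/4+t/(2k)$ for $t=0,\dots,k$. Lagrange interpolation gives
$$a_U=\sum_tw_t\,\sigma_t^{-|U|}b_U(\theta_t),\qquad\sum_t|w_t|\le\sum_t\frac{(3k/2)^k}{t!\,(k-t)!}\le(3e)^k .$$

For each $t$, fix a sample for which the recovery theorem holds, and let $\mathcal T$ be the concatenation of these samples. Define $v$ by the interpolation formula with $\hat b$ in place of $b$. Then
$$\|v-a\|_2\le C^k\big(\|a\|_1/\sqrt q+\zeta\big),$$
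and the first term is absent when $q=D_0$. Taking $q=\min\{D_0,\lceil C^{2k}\eta^{-2}\rceil\}$ proves the lemma. ∎

### EC.1.3. Proof of Proposition 2

**Proof strategy.** We bound three sources of error: decoding, truncating the profiles, and coloring.

**Notation.** Fix $S$, a round $(j,r)$, and one polynomial with coefficients $a$. Write $Y=Y_{j,r}(S)$. Let $Y^\circ$ be the expression (2) with $a_U$ in place of $v_U^\rho$, and let
$$Y^*=\frac{j^j}{j!}\sum_{\substack{U\subseteq S\\U\text{ colorful}}}a_U .$$
We use the bound $j^j/j!\le e^k$ and the fact that there are at most $\Lambda$ profiles.

**Main proof.** The design has at most $kR\Lambda2^k|\mathcal T|\le C^k\Lambda^3\gamma^{-4}\log^4N$ entries.

*Step 1: Decoding.* By inclusion–exclusion, $g_\rho$ is the polynomial with coefficients
$$a_U^\rho=a_U\,\mathbb I\{U\subseteq Z_\rho,\ c(U)=[j]\}.$$
Given the colors, a set that contains every color lies in $Z_\rho$ with probability at most $2^{-|\rho|}$. Therefore
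$$\mathbb E\|a^\rho\|_1\le2^{-|\rho|}\|a\|_1 .\tag{EC.1}$$
The values of $g_\rho$ are observed with error at most $2^k\zeta$. Lemma 2 gives $\|v^\rho-a^\rho\|_2\le\eta\|a^\rho\|_1+C^k\zeta$.

Now fix $\rho$. Condition on the colors, on $Z_\rho$, and on the observations made for this profile. This determines $v^\rho$ and $a^\rho$. The assortments for this profile depend on the levels only through $Z_\rho$, and the levels are memoryless. The signs $\xi_i^\rho$, $i\in Z_\rho$, are therefore still independent and uniform, so the products $\xi_U^\rho$ are orthonormal. Also $a_U^\rho=a_U$ for colorful $U\subseteq Z_\rho$. By Cauchy–Schwarz, the conditional expectation of
$$\Big|\sum_{\substack{U\subseteq S\cap Z_\rho\\U\text{ colorful}}}\xi_U^\rho\,(v_U^\rho-a_U)\Big|$$
is at most $\|v^\rho-a^\rho\|_2$. Multiply by $2^{|\rho|}$, apply (EC.1), and sum over the profiles:
$$\mathbb E|Y-Y^\circ|\le e^k\Lambda\big(\eta\|a\|_1+C^k2^L\zeta\big).\tag{EC.2}$$

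*Step 2: Truncation.* Suppose $U$ is colorful and $\sum_{i\in U}\ell(i)\le L$. The profiles with $U\subseteq Z_\rho$ are exactly the vectors with $0\le\rho_{c(i)}\le\ell(i)$ for all $i\in U$. By (1),
$$\sum_{\rho:\,U\subseteq Z_\rho}2^{|\rho|}\xi_U^\rho=\prod_{i\in U}\Big(2^{\ell(i)}-\sum_{t<\ell(i)}2^t\Big)=1 .$$
Since $\mathbb E\,2^{\ell(i)/2}<2$, a set of at most $k$ products has total level above $L$ with probability at most $2^{k-L/2}$. Take a union bound over the $s$ sets and the $kR$ rounds. With probability at least $0.95$, we have $Y^\circ=Y^*$ in every round and for every polynomial.

*Step 3: Coloring.* A set of size $j$ is colorful with probability $j!/j^j$. Hence
$$\mathbb EY^*=\sum_{U\subseteq S,\,|U|=j}a_U,\qquad|Y^*|\le e^k\sum_{|U|=j}|a_U| .$$
The average of $R$ independent copies of $Y^*$ therefore has expected absolute deviation at most $e^kR^{-1/2}\sum_{|U|=j}|a_U|$.

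Add these deviations and the errors in (EC.2), summing over $j$ and $o$ and averaging over $r$. By the choice of $R$ and $\eta$, the total has expectation at most
$$\frac{\gamma}{10}\sum_o\|f_o\|+C^k|O|\Lambda2^L\zeta .$$
With probability at least $0.9$ it is at most ten times this amount. On the event of Step 2, this total bounds the prediction error. Both events hold with probability at least $0.85$. ∎

### EC.1.4. Proofs of Theorems 1, 2 and 3

Suppose each of $J$ independent runs has error at most $\alpha$ with probability at least $0.8$. By Hoeffding's inequality, more than half of them do, except with probability $e^{-0.18J}$. In that case the ball selected in Section 5.3 has radius at most $2\alpha$ and contains a successful run. The selected prediction has error at most $3\alpha$.

*Theorem 1.* Take $s=(N+1)^k$, $\gamma=\varepsilon/(6\cdot3^k)$ and $\zeta=0$. By Lemma 1 and Proposition 2, a run has error at most $\varepsilon/6$ with probability at least $0.85$. Moreover $L\le Ck\log(N/\varepsilon)$, so
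$$\Lambda\le\big(e(L+k)/k\big)^k\le\big(C\log(N/\varepsilon)\big)^k .$$
Taking $J=O(\log(1/\delta))$ proves the theorem.

*Theorem 2.* For (a), apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=4^{-N}$, and take a union bound over assortments. Then choose the member of $\mathcal F_k$ that minimizes the largest $\ell_1$ distance to the predictions. The true model is within $\varepsilon/2$ of the predictions, so the chosen model is within $\varepsilon$ of the truth.

For (b), apply Proposition 2 to $\mathrm{Rev}$ with $\gamma=\varepsilon/(6\cdot4^k)$, and use $J=O(N)$ runs. By Lemma 1, with probability at least $1-2^{-N}$ every assortment's revenue is predicted to within $\varepsilon\,\mathrm{Rev}^*/2$. Maximizing the prediction loses at most $\varepsilon\,\mathrm{Rev}^*$.

*Theorem 3.* Take $s=\min\{(N+1)^k,3^kK\}$ and $\gamma=\varepsilon/(6\cdot3^k)$. Choose $\zeta$ so that the second term in Proposition 2 equals $\varepsilon/6$. Let $M_0$ be the length of one run. Each of $2^L$, $\Lambda\le2^{L+k}$, $1/\zeta$ and $M_0$ is at most $(2^kNK/\varepsilon)^C$.

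By Hoeffding's inequality, all empirical shares in a run are within $\zeta$ of the truth, except with probability $2M_0(N+1)e^{-2n\zeta^2}$. This is at most $0.05$ for the stated $n$. For the analysis, clip every error to $[-\zeta,\zeta]$. The clipped data satisfy the hypotheses of Proposition 2, and they equal the actual data with probability at least $0.95$. A run therefore has error at most $\varepsilon/3$ with probability at least $0.8$, and the arguments above apply. ∎

## EC.2. Proofs of the Lower Bounds and Design Comparisons

Throughout this section $k$ is fixed, and implied constants may depend on it.

### EC.2.1. A Family of Forests

Let $h=k-1$. Choose disjoint blocks $\mathcal N_1,\dots,\mathcal N_h\subseteq\mathcal N\setminus\{1\}$, each of size $m=\lfloor(N-1)/h\rfloor$. Let $U=(U_1,\dots,U_h)$ range over the $D=m^h$ elements of their product. Put $z_i(S)=1$ if $i\in S$ and $z_i(S)=-1$ otherwise, and define
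$$\phi_U(S)=\prod_{c=1}^hz_{U_c}(S).$$
For uniformly random $S$, the coordinates of $\phi(S)$ are orthonormal.

For $a\in\mathbb R^D$ with $\|a\|_1\le1$, let
$$\mathbf P_a(1\mid S)=\mathbb I\{1\in S\}\,\frac{1+\langle a,\phi(S)\rangle}{2},$$
and assign the remaining probability to no purchase.

This model belongs to $\mathcal F_k$. With probability $|a_U|$, the customer checks product $1$ and the products in $U$, and buys product $1$ if it is present and $a_U\phi_U(S)>0$. Half of the remaining customers buy product $1$ whenever it is offered, and the other half never buy.

Offering $S$ reveals at most the number $\langle a,\phi(S)\rangle$. We therefore treat a procedure as making linear queries to $a$, and we extend it arbitrarily to answers that no model produces.

**Reduction to a sign.** Let $a=\beta u+\nu$, where $\beta$ is a uniform sign independent of $(u,\nu,S^*)$. Suppose that
$$1\in S^*,\qquad\|u\|_1=\langle u,\phi(S^*)\rangle=\tfrac12,\qquad\mathbb E\|\nu\|_1\le10^{-3}.\tag{EC.3}$$
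With probability at least $0.99$ we have $\|\nu\|_1\le0.1$. In that case $\mathbf P_a\in\mathcal F_k$ and $\beta\,(\mathbf P_a(1\mid S^*)-1/2)\ge0.2$. An accurate procedure thus recovers $\beta$ with probability at least $0.89$. To rule out accuracy, it suffices to show that the joint laws of the target and the data under $\beta=1$ and $\beta=-1$ are within total variation distance $1/2$.

### EC.2.2. Proof of Theorem 4

**Proof strategy.** The signal $u$ is supported on a random box whose side lengths are random powers of two. The noise $\nu$ has entries of every magnitude. We show that the noise is large in every direction the procedure queries. We then show that a few queries of product form can detect only a small fraction of the roughly $(\log m)^h$ box shapes.

**Notation.** For positive scales $B=(B_U)$, put $\|w\|_B=(\sum_UB_U^2w_U^2)^{1/2}$. Let $G_U=B_Ug_U$, where the $g_U$ are independent standard normal variables.

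We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors such that each coordinate of any vector $w$ is at most $\|w\|$ in absolute value.

**Lemma EC.1.** *Fix $B$, a vector $x$, and a deterministic algorithm that makes adaptive linear queries. Let $W$ be the span of its queries on input $G$, and let*
$$Q=\sup_{0\ne w\in W}\frac{|\langle w,x\rangle|}{\|w\|_B}.$$
*For every $\alpha>0$, the answer sequences on inputs $G$ and $G+x$ are within total variation distance $\alpha/2+\Pr[Q>\alpha]$.*

*Proof.* Rescale the coordinates so that every $B_U=1$. Orthonormalize the queries as they are made, obtaining $e_1,e_2,\dots$. Given the past, the next answer is $\mathrm N(0,1)$ on input $G$ and $\mathrm N(\langle e_t,x\rangle,1)$ on input $G+x$. Also $Q^2=\sum_t\langle e_t,x\rangle^2$.

Stop the algorithm just before this sum would exceed $\alpha^2$. By the chain rule, the stopped sequences have Kullback–Leibler divergence at most $\alpha^2/2$. By Pinsker's inequality, they can be coupled to agree except with probability $\alpha/2$. On input $G$, the algorithm is stopped with probability $\Pr[Q>\alpha]$. ∎

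**Main proof.** Suppose that
$$M\le\frac{(\log m)^{(h-2)/2}}{(\log\log m)^{h}}.$$
We show that the procedure is not accurate for large $N$. Fix its internal randomness. By skipping redundant queries and adding extra ones, we may assume it makes exactly $M$ linearly independent queries of the form $\phi(S)$.

Draw the following objects independently.

- *Scales.* Let $B_U=\min\{D,1/X_U\}$, where the $X_U$ are independent and uniform on $(0,1)$. Then $\mathbb EB_U=1+\ln D$.
- *Box.* For each block, draw $\pi_c$ uniformly from $\{0,\dots,\lfloor\log_2m\rfloor\}$, and then draw a uniform subset $A_c\subseteq\mathcal N_c$ of size $2^{\pi_c}$. Put $A=A_1\times\dots\times A_h$.
- *Target.* Let $S^*$ be uniform among the assortments that contain product $1$.

With $\Gamma=1000(1+\ln D)$, define
$$\nu=\frac{G}{\Gamma D},\qquad u_U=\frac{\phi_U(S^*)}{2|A|}\,\mathbb I\{U\in A\}.$$
These satisfy (EC.3). Let $W$ be the span of the queries in the *null run*, where $a=\nu$.

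*Step 1: The noise is large throughout $W$.* Define
$$\kappa(W,B)=\min\{\|w\|_B:\ w\in W,\ \|w\|_1=1\},\qquad\tau=6M\ln D .$$
We claim that $\kappa(W,B)\ge1/(2\tau)$ with probability $1-o(1)$. Note that every $w$ satisfies
$$D^{-1/2}\|w\|_1\le\|w\|_B\le D\|w\|_1 .\tag{EC.4}$$

First fix $w$ with $\|w\|_1=1$. If $\tau|w_U|\ge1/D$, then $\Pr[B_U|w_U|<1/\tau]\le e^{-\tau|w_U|}$. The remaining indices contribute at most $1$ to $\sum_U\tau|w_U|$. Hence $\Pr[\|w\|_B<1/\tau]\le e^{1-\tau}$.

The unit sphere of an $M$-dimensional normed space has a $1/(2\tau D)$-net of size at most $(5\tau D)^M$. By (EC.4), every *fixed* $M$-dimensional subspace $W_0$ satisfies
$$\Pr_B\big[\kappa(W_0,B)<1/(2\tau)\big]\le(5\tau D)^Me^{1-\tau}.\tag{EC.5}$$

We now account for adaptivity. From the $t$th query subtract an $\ell_1$-nearest point in the span of the earlier queries, and normalize. This gives an equivalent query $w_t$ whose $\ell_1$ norm and whose $\ell_1$ distance from that span both equal $1$. The answers $y_t=\langle w_t,G\rangle$ determine the whole run, so we may write $W=W(y)$.

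Given $B$ and the earlier answers, $y_t$ is normal. Its standard deviation is the $\|\cdot\|_B$-distance from $w_t$ to the earlier span, which is at least $D^{-1/2}$ by (EC.4). The density of $y$ given $B$ is therefore at most $D^{M/2}$. Also $\|y\|_\infty\le\|G\|_\infty\le D^2$ with probability $1-o(1)$. By Fubini's theorem and (EC.5),
$$\begin{aligned}
\Pr\big[\kappa(W,B)<1/(2\tau)\big]&\le o(1)+\int_{[-D^2,D^2]^M}D^{M/2}\,\Pr_B\big[\kappa(W(y),B)<1/(2\tau)\big]\,dy\\
&\le o(1)+(10\tau D^{7/2})^Me^{1-\tau}.
\end{aligned}$$
For large $N$ we have $10\tau\le D$, so the last expression is $o(1)$.

*Step 2: The signal is small throughout $W$.* Condition on the null run, which is independent of the box and the target. Let $V_c$ be the span of the vectors $(z_i(S))_{i\in\mathcal N_c}$ over the queried assortments. Then $\dim V_c\le M$ and $W\subseteq V_1\otimes\dots\otimes V_h$.

Take an Auerbach basis of $(V_c,\|\cdot\|_1)$, and let $\mu_c(i)$ be the sum of the absolute values of the $i$th entries of its vectors. Then $\sum_i\mu_c(i)\le M$, and $|v_i|\le\mu_c(i)\|v\|_1$ for all $v\in V_c$. Applying this inequality along each block in turn gives
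$$|w_U|\le\|w\|_1\prod_c\mu_c(U_c)\qquad(w\in W).\tag{EC.6}$$

Put
$$\lambda_c(i)=m\,\mu_c(i)\,2^{-\pi_c},\qquad H=100hM,\qquad\theta=(\log m)^{-2h}.$$
Call $i\in\mathcal N_c$ *heavy* if $\lambda_c(i)>H$, *light* if $\lambda_c(i)<\theta H^{-h}$, and *medium* otherwise. Block $c$ has at most $mM2^{-\pi_c}/H$ heavy products, so $A_c$ contains one with probability at most $M/H$. The event $E$ that no $A_c$ contains a heavy product thus has probability at least $0.99$.

Fix $w\in W$ with $\|w\|_1=1$, and write $\omega_U=Dw_U/|A|$. Then
$$2D\langle w,u\rangle=\sum_{U\in A}\phi_U(S^*)\,\omega_U,\qquad\mathbb E\big[\,|\omega_U|\,\mathbb I\{U\in A\}\mid\pi\,\big]=|w_U| .$$
On $E$, each $U\in A$ either has a light coordinate or has only medium coordinates.

- *Indices with a light coordinate.* By (EC.6), these satisfy $|\omega_U|\le\prod_c\lambda_c(U_c)\le\theta$. The signs $\phi_U(S^*)$ are orthonormal. Restricted to $E$, this part of the sum therefore has second moment at most $\theta\,\mathbb E\sum_{U\in A}|\omega_U|=\theta$.

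- *Indices with only medium coordinates.* A fixed product is medium for at most $1+\log_2(H^{h+1}/\theta)=O(\log\log m)$ values of $\pi_c$. The $\pi_c$ are independent and $\sum_U|w_U|=1$. This part therefore has expected absolute value $O((\log\log m/\log m)^h)$.

Together these give
$$\mathbb E\big[D|\langle w,u\rangle|\,\mathbb I_E\big]=O\big((\log\log m/\log m)^h\big).$$
Sum this bound over an Auerbach basis of $(W,\|\cdot\|_1)$ and apply Markov's inequality. With probability at least $0.98$,
$$\sup_{w\in W,\ \|w\|_1=1}D|\langle w,u\rangle|=O\big(M(\log\log m/\log m)^h\big).\tag{EC.7}$$

*Step 3: The sign is hidden.* Queries to $a$ are equivalent to queries to $\Gamma Da=G+\beta\Gamma Du$. Apply Lemma EC.1 with $x=\pm\Gamma Du$, conditionally on the scales, the box and the target. By Step 1 and (EC.7), with probability at least $0.98-o(1)$,
$$Q\le2\tau\Gamma\cdot O\big(M(\log\log m/\log m)^h\big)=O\big((\log\log m)^{-h}\big)=o(1).$$
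Now average over the conditioning. For each sign, the joint law of the target and the answers is within $0.02+o(1)$ of its law in the null run. The laws for the two signs are thus within $0.04+o(1)$ of each other, which rules out accuracy. Since $h-2=k-3$ and $\log m\sim\log N$, the theorem follows. ∎

### EC.2.3. Proof of Proposition 1

*(a)* Use the family of EC.2.1 with a single block of size $m=N-1$. These models lie in $\mathcal F_2\subseteq\mathcal F_k$. Let $r_1=1$ and $a=g/m$, where $g$ is standard normal in $\mathbb R^m$. Then $\|a\|_1\to\sqrt{2/\pi}$ in probability. With probability $1-o(1)$, the model is valid and
$$\mathrm{Rev}^*=\frac{1+\|a\|_1}{2}\ge0.89 .$$

Treat the output $\hat S$ as one more query, and let $\Pi$ be the orthogonal projection onto the span of all queries. Orthonormalizing them as in Lemma EC.1 gives $\mathbb E\|\Pi g\|_2^2\le M+1$. Hence
$$\mathbb E|\langle a,\phi(\hat S)\rangle|\le\sqrt{(M+1)/m}.$$
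If $M+1\le m/1000$, then $\langle a,\phi(\hat S)\rangle\le0.15$ with probability at least $3/4$. In that case $\mathrm{Rev}(\hat S)\le0.575<\frac23\cdot0.89$.

*(b)* We use a planted rank-one instance, as in lower bounds for polynomial bandits (Huang et al. 2021). Let $S^*$ be uniform among the assortments containing product $1$, and take $u=\phi(S^*)/(2D)$ and $\nu=0$. These satisfy (EC.3).

A customer offered $S\ni1$ buys with probability $1/2+x$, where $x=\beta\langle\phi(S^*),\phi(S)\rangle/(4D)$. Since $|x|\le1/4$, the divergence of a fair coin from this one is at most $4x^2$. Under $\mathbf P_0$ the offered assortments are independent of $S^*$, so $\mathbb Ex^2=1/(16D)$.

For $n$ customers in total, the divergence of the null law of the target and the data from the law under either sign is therefore at most $n/(4D)$. If $n=o(D)$, Pinsker's inequality rules out accuracy. ∎

### EC.2.4. Proof of Theorem 5

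*(a) Necessity.* Let $S_1,\dots,S_M$ be the assortments offered when the model is $\mathbf P_0$. Let $\Pi$ project onto the orthogonal complement of the vectors $\phi(S_t)$. For uniform $S$,
$$\mathbb E\,\phi(S)^\top\Pi\,\phi(S)=\operatorname{tr}\Pi\ge D-M .$$
Choose $S^*\ni1$ that attains at least this value, and set $a=\Pi\phi(S^*)/D$. Then $\|a\|_1\le\sqrt D\,\|a\|_2\le1$. The models $\mathbf P_a$ and $\mathbf P_{-a}$ agree with $\mathbf P_0$ on the list, while their shares for product $1$ at $S^*$ differ by at least $1-M/D$. Accuracy therefore requires $M\ge0.9D$.

*Sufficiency.* A tree must check a product before buying it. Thus, for $o\ne0$,
$$\mathbf P(o\mid S)=\mathbb I\{o\in S\}\,f_o(S),$$
where $f_o$ has degree at most $h$ in the other products. It also has degree at most $h$ in their absence indicators. By Möbius inversion, it is determined by the assortments that contain $o$ and omit at most $h$ products. Offering all $O(N^h)$ assortments that omit at most $h$ products identifies the model.

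*(b) Necessity.* Suppose $M=o(\sqrt{D/\log D})$. Take $S^*=\mathcal N$, and let every entry of $u$ equal $1/(2D)$. Draw $J=\lceil32M\ln D\rceil$ independent uniform indices $U^1,\dots,U^J$, and put
$$\nu=\frac1{1000J}\sum_{j=1}^Jg_j\,e_{U^j},$$
where the $g_j$ are independent standard normal variables and $e_U$ is a coordinate vector. These satisfy (EC.3).

Let $\Phi$ be the $M\times M$ matrix with entries $\langle\phi(S_t),\phi(S_{t'})\rangle/D$. We have $\mathbb E\|\Phi-I\|_F^2\le M^2/D=o(1)$, so $\Phi\succeq I/2$ with probability $1-o(1)$.

Given the design, the vectors $b_j=(\phi_{U^j}(S_t))_{t\le M}$ are independent, with $\|b_j\|_2^2=M$ and $\mathbb E\,b_jb_j^\top=\Phi$. The matrix Chernoff bound (Tropp 2012) concerns a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $M$, whose mean has least eigenvalue $\mu$. It states that the sum has least eigenvalue at least $\mu/2$, except with probability $Me^{-\mu/(8M)}$. Hence $\sum_jb_jb_j^\top\succeq(J/4)I$ with probability $1-o(1)$.

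Given the design and the indices, the answers are normal with mean $\beta y$ and covariance $\Sigma$, where
$$y_t=\langle u,\phi(S_t)\rangle,\qquad\Sigma=(1000J)^{-2}\sum_jb_jb_j^\top .$$
With probability $1-o(1)$ we have $y^\top\Sigma^{-1}y=O(J\|y\|_2^2)$. Moreover $\mathbb E\,J\|y\|_2^2=JM/(4D)=o(1)$. The laws for the two signs are therefore within total variation distance $o(1)$.

*Sufficiency.* Let $M=C_kN^{h/2}\log^2N$ for a large constant $C_k$. With probability $1-o(1)$, every product lies in at least $M/3$ of the assortments. Those containing $o$ are independent uniform samples for $f_o$. Split them into two halves.

Apply the recovery theorem to the first half, using the characters $\chi_V=\prod_{i\in V}z_i$ with $|V|\le h$ and $o\notin V$. There are $\Theta(N^h)$ such characters, and the coefficients of $f_o$ in this basis have $\ell_1$ norm at most $\|f_o\|$. Except with probability $o(1/N)$, we obtain $\tilde f_o$ of degree at most $h$ with
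$$\|f_o-\tilde f_o\|_{L_2}=O\big(\|f_o\|\log^2N/\sqrt M\big).$$

Let $\mathcal K(S,T)=\sum_V\chi_V(S)\chi_V(T)$. Predict $f_o(S)$ by $\tilde f_o(S)$ plus the average of $(f_o-\tilde f_o)(T)\,\mathcal K(S,T)$ over the assortments $T$ in the second half. This prediction is unbiased.

Bonami's inequality states that $\|p\|_{L_4}\le3^{h/2}\|p\|_{L_2}$ for $p$ of degree at most $h$ (O'Donnell 2014, Chapter 9). Together with Cauchy–Schwarz, it bounds the variance of the prediction by $O(N^h\|f_o-\tilde f_o\|_{L_2}^2/M)$. When the first stage succeeds, the expected absolute error is thus
$$O\big(\|f_o\|\,N^{h/2}\log^2N/M\big).$$
By Lemma 1, $\sum_o\|f_o\|\le3^k$. Predicting the no-purchase share by subtraction at most doubles the total error. Markov's inequality now gives accuracy when $C_k$ is large enough. ∎
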